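# PAC-Bayesian Gradient-Norm Bounds for Arbitrary Data Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayesian bounds that measure a neural network by the gradient of its loss with respect to the input can handle unbounded losses such as the negative log-likelihood. So far they have required Gaussian classes, or a log-Sobolev or Poincaré inequality for the data. In this paper we prove such a bound for every data distribution with a finite second moment, by applying the Herbst argument to random rotations of the first layer. The cost is one correction term. It vanishes for Gaussian classes, and under the usual Gaussian prior it is controlled by the KL-divergence, the Lipschitz constant and the top eigenvalue of the data. We show that this term is optimal up to a universal constant. For normalized inputs we also obtain bounds that are computable from the training set.

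## 1 Introduction

Neural networks are usually trained with the negative log-likelihood (NLL) loss, which is unbounded and so falls outside classical PAC-Bayesian theory. The paper *PAC-Bayesian Neural Network Bounds* (henceforth PBNN) proposed to replace the range of the loss by the norm of its input gradient. Its main theorem assumes that every class is Gaussian. Later work weakened this to functional inequalities for the data. Such inequalities fail for discrete data and for separated clusters, where a loss can vary although its gradient vanishes at every data point.

In this work we remove the assumption on the data. The starting point is that the Gaussian prior of a Bayesian network is unchanged when the first layer is rotated. Under this prior each input behaves like a uniform point on a sphere, and the sphere satisfies a log-Sobolev inequality. For $m$ samples in $\mathbb R^d$ with second moment matrix $\Sigma$, we obtain

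$$
\text{generalization gap}\ \lesssim\ \sqrt{\frac{(G+V)K}{m}}+\beta K\sqrt{\frac{\|\Sigma\|}{dm}}+\frac{bK}{m}.
$$

Here $K$ is the KL-divergence plus the confidence term, $G$ is the average squared input gradient, and $\beta$ is the Lipschitz constant. The term $V$ accounts for labels and input norms, and $b$ is a centering level. The full theorem allows any prior and replaces $\|\Sigma\|$ by a measure of anisotropy that is zero for standardized Gaussian classes.

We also bound the log-partition function without a Lipschitz assumption, derive two empirical bounds for deep networks, and construct a ReLU network that attains the middle term.

## 2 Related Work

Input gradients entered PAC-Bayesian bounds in PBNN and in Adi et al. (2020). As printed, Theorem 2 of PBNN lacks a term for the labels: a loss that depends only on the label has zero gradient but a gap of order $m^{-1/2}$. Gat et al. (2022) prove a version for Gaussian classes with a label-balanced loss. Casado et al. (2024) average the gradient over the posterior, assuming that it bounds the cumulant generating function. Haddouche et al. (2025) assume Poincaré inequalities for the data and the posterior. Dimension-free Poincaré inequalities for log-concave measures (Bizeul et al., 2026), and log-Sobolev inequalities for sub-Gaussian log-concave measures (OpenAI, 2026), widen the scope of these results. They do not reach discrete data. Our bounds need neither a functional inequality for the data nor label balance.

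Other bounds for unbounded losses use second moments (Kuzborskij & Szepesvári, 2019; Haddouche & Guedj, 2023) or truncation (Rodríguez-Gálvez et al., 2024). We use both devices, and our contribution is to control the resulting moment and truncation error by gradients. Empirical Bernstein bounds (Tolstikhin & Seldin, 2013) can be smaller than ours on particular instances, but they pay for the range of the loss.

Rotation invariance has been used for lower bounds (Ng, 2004), and symmetry for reducing the KL term (Lyle et al., 2020; Beck & Ochs, 2025). Our Lemma 1 is a Brascamp–Lieb inequality, proved by the heat flow method of Carlen et al. (2004). For finitely supported data and with the constant $2\|\Sigma\|$, it follows from Proposition 9 of Barthe et al. (2011). We refine the constant so that it vanishes for invariant data. The Herbst argument for a squared function is taken from Aida et al. (1994).

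## 3 Background

Let $D$ be a distribution on $\mathbb R^d\times\mathcal Y$, where $d\ge3$ and $\mathcal Y$ is any label space. Assume that $\Sigma=\mathbb E_D[xx^\top]$ is finite, with eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$. The training set $S$ consists of $m$ independent samples. The loss $\ell(w,x,y)\ge0$ is measurable and locally Lipschitz in $x$, with finite risk $L_D(w)$ and empirical risk $L_S(w)$. We read $\|\nabla_x\ell\|$ as the local slope $\limsup_{x'\to x}|\ell(w,x',y)-\ell(w,x,y)|/\|x'-x\|$, which covers ReLU networks.

The Donsker–Varadhan inequality $\mathbb E_qF\le KL(q\|p)+\log\mathbb E_pe^F$ and Markov's inequality give the following standard result.

**Theorem 1** (Alquier et al., 2016; Rivasplata et al., 2020). *For a measurable $F(w,S)$ and a prior $p$, with probability at least $1-\delta$, all posteriors $q$ satisfy*

$$
\mathbb E_qF(w,S)\le\log\mathbb E_{w\sim p,\,S'\sim D^m}e^{F(w,S')}+KL(q\|p)+\log(1/\delta).
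$$

We abbreviate $K_q=KL(q\|p)+\log(1/\delta)$.

For the uniform measure on the sphere of radius $r$ in $\mathbb R^d$, every Lipschitz function $g$ satisfies the log-Sobolev and Poincaré inequalities (Mueller & Weissler, 1982)

$$
\mathbb E[ge^g]-\mathbb Ee^g\log\mathbb Ee^g\le\frac{r^2}{2(d-1)}\mathbb E\big[e^g\|\nabla^\circ g\|^2\big],
\qquad
\operatorname{Var}g\le\frac{r^2}{d-1}\mathbb E\|\nabla^\circ g\|^2. \tag{1}
$$

Here $\nabla^\circ$ is the tangential gradient.

Rotations $R\in SO(d)$ act on the parameters so that $\ell(wR,x,y)=\ell(w,Rx,y)$. For a fully connected first layer the action is $W_1\mapsto W_1R$. Any other model fits this form after adding a rotation to its parameters. A distribution on parameters is *isotropic* if it is invariant under the action. The prior $N(0,\sigma_p^2I)$ on a network with a fully connected first layer is isotropic.

We write $\mathbb E_R$ for the Haar average and $U$ for the law of $(Rx,y)$ when $(x,y)\sim D$ and $R$ is an independent Haar rotation.

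## 4 PAC-Bayesian Bounds for Arbitrary Data Distributions

A general distribution satisfies no Poincaré inequality. We show that it does satisfy one on average over the posterior, up to a defect that involves two measures of asymmetry. For the posterior, set

$$
A(q)=\inf\{KL(q\|p'):p'\text{ isotropic}\}.
$$

In particular $A(q)\le KL(q\|p)$ when the prior is isotropic. For the data, let $\partial_{ij}=x_i\partial_j-x_j\partial_i$. The *anisotropy* $\kappa$ of $D$ is the least constant such that

$$
\sum_{i<j}(\mathbb E_D\,\partial_{ij}\psi)^2\le\kappa\,\mathbb E_D\|\nabla^\circ\psi\|^2 \tag{2}
$$

for all measurable $\psi(x,y)$ that are $C^1$ on each centered sphere and have bounded tangential gradient. Section 8.1 shows that

$$
\kappa\le\sigma_1+\sigma_2\quad\text{for every }D,\qquad\kappa=0\quad\text{if }D=U. \tag{3}
$$

Fix a measurable centering $c(w)\ge0$ with $c(wR)=c(w)$, for example $c=0$ or $c=\min\{b,\mathbb E_U\ell\}$. Put $\bar\ell(w,x,y)=\mathbb E_R\ell(w,Rx,y)$ and

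$$
G_D(w)=\mathbb E_D\Big[\frac{\|x\|^2}{d-1}\|\nabla_x\ell(w,x,y)\|^2\Big],
\qquad
V_D(w)=\mathbb E_D\big(\bar\ell(w,x,y)-c(w)\big)^2.
$$

Let $\beta(w)$ be the Lipschitz constant of $\ell(w,\cdot,y)$, maximized over $y$, and let $\beta(q)$ be its essential supremum under $q$.

**Theorem 2.** *Let $D$ and $p$ be arbitrary, let $c\le b$, and let $0<\lambda<3m/b$. With probability at least $1-\delta$, all posteriors $q$ satisfy*

$$
\mathbb E_qL_D\le\mathbb E_qL_S+\frac{\lambda}{2m\left(1-\frac{\lambda b}{3m}\right)}\left(\sqrt{\mathbb E_q[G_D+V_D]}+(1+\sqrt2)\,\beta(q)\sqrt{\frac{\kappa A(q)}{d-1}}\right)^2+\frac{K_q}{\lambda}. \tag{4}
$$

*If $D=U$, the summand containing $\kappa$ is omitted. Otherwise it is read as infinite when $\beta(q)$ or $A(q)$ is infinite.*

The term $G_D$ is the input-gradient norm on the actual data. The term $V_D$ depends on $D$ only through the law of $(\|x\|,y)$, and takes the place of label balance. The last summand in the bracket is the price of arbitrary data. If $\beta(q)$ is large or infinite, one may use any $\beta>0$ in its place and add $\mathbb E_q[\mathbf 1\{\beta(w)>\beta\}\,\mathbb E_D(\ell-c)^2]$ to the squared bracket.

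To read off a rate, let $p$ be isotropic and fix $v,\beta,K>0$. Optimizing $\lambda$ shows that all posteriors with $\mathbb E_q[G_D+V_D]\le v$, $\beta(q)\le\beta$ and $K_q\le K$ satisfy

$$
\mathbb E_q[L_D-L_S]\le\sqrt{\frac{2vK}{m}}+(2+\sqrt2)\,\beta K\sqrt{\frac{\kappa}{(d-1)m}}+\frac{bK}{3m}. \tag{5}
$$

For example, take one label, $\Sigma=I$, $\|x\|^2=d$, $\beta=1$ and $c=\bar\ell\le b$. The variance of the loss can be of order $d$, so a second-moment bound with the worst-case variance gives $\sqrt{dK/m}$. The first two terms of (5) are of order $\sqrt{K/m}+K/\sqrt{dm}$. Thus every such distribution has the Gaussian rate when $K\le d$, and the gain is of order $d/\sqrt K$ when $d\le K\le d^2$.

The next theorem treats the log-partition function, which is the object of the main theorem of PBNN. Let $\phi(u)=e^u-1-u$, and define

$$
\langle h\rangle_\gamma(x,y)=\frac{\|x\|^2}{\gamma}\log\mathbb E_R\exp\Big(\frac{\gamma}{\|x\|^2}h(Rx,y)\Big),
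$$

with the value $\mathbb E_Rh(Rx,y)$ if $\gamma=0$ or $x=0$.

**Theorem 3.** *Suppose that $p$ is isotropic and $D$ is arbitrary, or that $D=U$ and $p$ is arbitrary. For $\lambda>0$ put*

$$
C(w)=m\,\mathbb E_D\Big\langle\phi\Big(\frac\lambda m\big(c(w)-\ell(w,\cdot,\cdot)\big)\Big)\Big\rangle_{m\kappa}.
$$

*Then $\mathbb E_{p}\mathbb E_Se^{\lambda(L_D-L_S)}\le\mathbb E_pe^{C(w)}$. With probability at least $1-\delta$, all $q$ satisfy*

$$
\mathbb E_qL_D\le\mathbb E_qL_S+\frac{\mathbb E_qC(w)+K_q}{\lambda}. \tag{6}
$$

*Moreover, whenever the denominator below is positive,*

$$
C(w)\le\frac{\lambda^2}{2m}\cdot\frac{G_U(w)+V_D(w)}{1-\frac{\lambda c(w)}{3m}-\frac{\lambda^2\kappa\beta(w)^2}{m(d-1)}}. \tag{7}
$$

Theorem 3 loses nothing in the setting of PBNN. If $x=\mu_y+\Sigma_y^{1/2}\xi$ with $\xi$ standard Gaussian and independent of $y$, regard $\xi$ as the input. Then $D=U$. The choice $c=-\frac m\lambda\log\mathbb E_De^{-\lambda\ell/m}$ gives exactly $C(w)=\log\mathbb E_Se^{\lambda(L_D-L_S)}$, the quantity that PBNN and Gat et al. estimate.

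The proofs have three steps. Independence first reduces the log-partition function to an average over $D$. The following lemma then replaces this average by averages over spheres. Finally, the Herbst argument on each sphere brings in the gradient.

**Lemma 1.** *For every measurable $h(x,y)$ of constant sign and every $\gamma\ge\kappa$,*

$$
\log\mathbb E_R\exp\big(\mathbb E_Dh(Rx,y)\big)\le\mathbb E_D\langle h\rangle_\gamma.
$$

Complete proofs are in Sections 8.1 and 8.2.

## 5 Application to Deep Networks

Consider a network with a fully connected first layer, 1-Lipschitz activations, $k$ classes, the NLL loss and the prior $N(0,\sigma_p^2I)$. Then $\beta(w)\le\sqrt2\prod_j\|W_j\|$. Assume that the inputs are normalized to $\|x\|=1$, and nothing else about $D$.

Let $\hat\sigma_1,\hat\sigma_2$ be the top eigenvalues of $\frac1m\sum_ix_ix_i^\top$, and let $m_{\min}$ be the smallest class count. Define

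$$
\hat\kappa=\Big(\sqrt{\hat\sigma_1+\hat\sigma_2}+\sqrt{2\log(1/\delta)/m}\Big)^2,
\qquad
\chi=\Big(1+\sqrt{2\log(k/\delta)/m_{\min}}\Big)^2.
$$

Write $G_S,V_S$ for the training averages that correspond to $G_D,V_D$.

**Corollary 1.** *With probability at least $1-3\delta$, (4) holds for all $q$ with $G_S+V_S$ in place of $G_D+V_D$, with $\hat\kappa KL(q\|p)$ in place of $\kappa A(q)$, and with the squared bracket multiplied by $\chi$.*

So gradients at the training points suffice. We can also avoid the Lipschitz constant, using a tilted gradient norm of the kind that appears in PBNN. For $\xi,\xi'$ uniform on the unit sphere, write $\bar\ell(w,y)=\mathbb E_\xi\ell(w,\xi,y)$ and

$$
T_s(w,y)=\frac1{d-1}\mathbb E_\xi\Big[\|\nabla_x\ell(w,\xi,y)\|^2\int_0^1\frac{e^{\alpha s\ell(w,\xi,y)}}{\mathbb E_{\xi'}e^{\alpha s\ell(w,\xi',y)}}\,d\alpha\Big].
$$

**Corollary 2.** *Fix $B>0$ and $0<\lambda<2m/B$. With probability at least $1-2\delta$, for all $q$ and all $s>0$,*

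$$
\mathbb E_qL_D\le\frac{\mathbb E_qL_S+K_q/\lambda}{1-\lambda B/(2m)}+\frac{\hat\kappa KL(q\|p)+\max_y\mathbb E_q\log\big(1+e^{s(\bar\ell(w,y)-B)+s^2T_s(w,y)/2}\big)}{s}. \tag{8}
$$

No term on the right involves $D$, and $\lambda$ may be proportional to $m$. Since $T_s\le\beta(w)^2/(d-1)$, the logarithm grows at most polynomially in $w$. Hence (8) is finite for every nondegenerate Gaussian posterior, at every depth. Both corollaries are proved in Section 8.3.

## 6 Tightness

**The correction term.** The middle term of (5) is necessary even if the gradient vanishes on the whole support of the data.

**Theorem 4.** *Let $\rho>0$ and $13000\le K\le\min\{m,d^2/61\}$. There are a single-label distribution with $\|\Sigma\|=\rho$, an isotropic prior, and a 1-Lipschitz loss computed by a ReLU network, with the following property for $c=0$. With probability at least $1/2$, some posterior satisfies*

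$$
KL(q\|p)\le K,\qquad\mathbb E_qG_D=0,\qquad\mathbb E_q[G_U+V_D]\le e^{-\sqrt K/10}\,\frac{\rho K}{d},
$$

*and*

$$
\mathbb E_q[L_D-L_S]\ge\frac{K}{1000}\sqrt{\frac{\rho}{dm}}.
$$

*One can also arrange either that all inputs have the same norm, or that $\mathbb E_qL_S=0$.*

Here $b=0$, $\kappa\le2\rho$, and the first term of (5) is negligible for large $K$. So the dependence of the middle term on $K$, $\kappa$, $d$ and $m$ is optimal. The range $K\lesssim d^2$ is the whole range in which that term improves on $\beta\sqrt{d\rho K/m}$. The proof is in Section 8.4.

**The constants.** Let $x=\pm e_1$ with equal probability, let $w$ be uniform on the unit sphere, and take $\ell=(1+w^\top x)_+$ and $c=1$. Then $\kappa\le1$, $\beta=1$, $V_D=0$ and $G_U=1/(d-1)$. The log-partition function is $\log\mathbb E\cosh^m(\lambda w_1/m)$.

Put $\lambda^2=smd$ with $s<1$, and let $m\to\infty$ and then $d\to\infty$. The even moments of $\sqrt d\,w_1$ increase to the Gaussian ones, so the limit is $-\frac12\log(1-s)$. The bound (7) gives $s/(2(1-s))$. The two agree to first order at $s=0$ and both diverge at $s=1$. Hence neither the factor $1/2$ nor the coefficient of $\kappa$ in (7) can be reduced.

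## 7 Discussion and Future Work

Input gradients control generalization for all data with a finite second moment, provided that the posterior is not too far from an isotropic distribution. The correction has order $m^{-1/2}$ and can dominate, as Theorem 4 shows it sometimes must. It is most favorable when the data have no large eigenvalue. Priors on convolutional first layers are not isotropic, and a useful analogue for them is left open. We have not evaluated the bounds numerically.

## References

- *PAC-Bayesian Neural Network Bounds* (PBNN). Manuscript.
- Adi, Nemcovsky, Schwing, Hazan (2020). On the generalization of Bayesian deep nets for multi-class classification. arXiv:2002.09866.
- Aida, Masuda, Shigekawa (1994). Logarithmic Sobolev inequalities and exponential integrability. *J. Funct. Anal.* 126.
- Alquier, Ridgway, Chopin (2016). On the properties of variational approximations of Gibbs posteriors. *JMLR* 17.
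- Barthe, Cordero-Erausquin, Ledoux, Maurey (2011). Correlation and Brascamp–Lieb inequalities for Markov semigroups. arXiv:0907.2858.
- Beck, Ochs (2025). Symmetries in PAC-Bayesian learning. arXiv:2510.17303.
- Bizeul, Klartag, Lehec (2026). Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474.
- Carlen, Lieb, Loss (2004). A sharp analog of Young's inequality on $S^N$ and related entropy inequalities. arXiv:math/0408030.
- Casado, Ortega, Pérez, Masegosa (2024). PAC-Bayes-Chernoff bounds for unbounded losses. arXiv:2401.01148.
- Gat, Adi, Schwing, Hazan (2022). On the importance of gradient norm in PAC-Bayesian bounds. arXiv:2210.06143.
- Haddouche, Guedj (2023). PAC-Bayes generalisation bounds for heavy-tailed losses through supermartingales. *TMLR*.
- Haddouche, Viallard, Şimşekli, Guedj (2025). A PAC-Bayesian link between generalisation and flat minima. arXiv:2402.08508.
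- Kuzborskij, Szepesvári (2019). Efron–Stein PAC-Bayesian inequalities. arXiv:1909.01931.
- Lyle, van der Wilk, Kwiatkowska, Gal, Bloem-Reddy (2020). On the benefits of invariance in neural networks. arXiv:2005.00178.
- Mueller, Weissler (1982). Hypercontractivity for the heat semigroup for ultraspherical polynomials and on the $n$-sphere. *J. Funct. Anal.* 48.
- Ng (2004). Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. *ICML*.
- OpenAI (2026). A dimension-free logarithmic Sobolev inequality for subgaussian log-concave measures. Preprint, github.com/openai/math.
- Rivasplata, Kuzborskij, Szepesvári, Shawe-Taylor (2020). PAC-Bayes analysis beyond the usual bounds. arXiv:2006.13057.
- Rodríguez-Gálvez, Rivasplata, Thobaben, Skoglund (2024). A note on generalization bounds for losses with finite moments. arXiv:2403.16681.
- Tolstikhin, Seldin (2013). PAC-Bayes-empirical-Bernstein inequality. *NeurIPS*.

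## 8 Appendix

### 8.1 The rotation inequality - Proof

*Proof of (3).* Let $J_{ij}=e_je_i^\top-e_ie_j^\top$, so that $\partial_{ij}\psi=(J_{ij}x)^\top\nabla^\circ\psi$. Take $J=\sum_{i<j}a_{ij}J_{ij}$ with $\sum a_{ij}^2=1$. By Cauchy–Schwarz,

$$
\Big(\sum_{i<j}a_{ij}\mathbb E_D\partial_{ij}\psi\Big)^2\le\mathbb E_D\|Jx\|^2\;\mathbb E_D\|\nabla^\circ\psi\|^2.
$$

In an eigenbasis of $\Sigma$, the matrix $J$ is still skew, with coefficients $a'_{ij}$ of unit square sum. Hence $\mathbb E_D\|Jx\|^2=\sum_{i<j}(a'_{ij})^2(\sigma_i+\sigma_j)\le\sigma_1+\sigma_2$. Maximizing over $a$ proves the first claim. The second holds because $\partial_{ij}\psi$ integrates to zero on every centered sphere. ∎

*Proof of Lemma 1.* The point $x=0$ contributes equally to both sides, so we may ignore it. Suppose first that $\gamma>0$, and that $h$ is bounded and vanishes unless $1/n\le\|x\|\le n$.

For a function $F$ on $SO(d)$, define

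$$
\partial_{ij}F(R)=\tfrac{d}{du}F(Re^{uJ_{ij}})\big|_{u=0},\qquad\Delta=\sum_{i<j}\partial_{ij}^2,\qquad\Gamma(F)=\sum_{i<j}(\partial_{ij}F)^2.
$$

The operator $\Delta$ is the Laplacian of a bi-invariant metric. Its heat semigroup $P_s$ has a smooth positive kernel and commutes with translations. For bounded $F$, the function $P_sF$ tends to $F$ in $L^1$ as $s\to0$, and uniformly to $\mathbb E_RF$ as $s\to\infty$.

Put $F^{x,y}(R)=\exp(\gamma h(Rx,y)/\|x\|^2)$, let $F_s^{x,y}=P_sF^{x,y}$, and set

$$
\Phi_s(R)=\mathbb E_D\Big[\frac{\|x\|^2}{\gamma}\log F_s^{x,y}(R)\Big].
$$

The functions $F_s^{x,y}$ lie between two positive constants. For $s$ in a compact subset of $(0,\infty)$, their derivatives are bounded uniformly in $(x,y)$. We may therefore differentiate under $\mathbb E_D$.

Fix $s>0$ and $R$, and let $\psi(x,y)=\frac{\|x\|^2}{\gamma}\log F_s^{x,y}(R)$. Commutation with right translations gives $F_s^{R'x,y}(R)=F_s^{x,y}(RR')$. So $\psi$ is admissible in (2). Using $\sum_{i<j}(\partial_{ij}\psi)^2=\|x\|^2\|\nabla^\circ\psi\|^2$, we find

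$$
\partial_{ij}\Phi_s(R)=\mathbb E_D\partial_{ij}\psi,
\qquad
\|\nabla^\circ\psi\|^2=\frac{\|x\|^2}{\gamma^2}\,\Gamma(\log F_s^{x,y})(R).
$$

Since $\partial_s\log F_s=\Delta\log F_s+\Gamma(\log F_s)$ and $\gamma\ge\kappa$, inequality (2) gives

$$
\partial_s\Phi_s=\Delta\Phi_s+\gamma\,\mathbb E_D\|\nabla^\circ\psi\|^2\ge\Delta\Phi_s+\Gamma(\Phi_s).
$$

Thus $\partial_se^{\Phi_s}\ge\Delta e^{\Phi_s}$, and $\mathbb E_Re^{\Phi_s}$ is nondecreasing in $s$. The functions $\Phi_s$ are uniformly bounded. They tend to $\mathbb E_Dh(Rx,y)$ in $L^1$ as $s\to0$, and to the constant $\mathbb E_D\langle h\rangle_\gamma$ as $s\to\infty$. This proves the inequality for such $h$. The case $\gamma=\kappa=0$ follows by letting $\gamma\downarrow0$.

For general $h$, clip its values to $[-n,n]$ and multiply by $\mathbf 1\{1/n\le\|x\|\le n\}$. As $h$ has constant sign, these functions converge monotonically to $h$, and both sides converge. ∎

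### 8.2 PAC-Bayesian bounds for arbitrary data distributions - Proof

We use the identity $\langle ah\rangle_\gamma=a\langle h\rangle_{a\gamma}$ for $a>0$. Write

$$
t=\lambda/m,\qquad Z_w=\ell(w,\cdot,\cdot)-c(w),\qquad g_w=\frac{\|x\|^2}{d-1}\|\nabla_x\ell\|^2.
$$

**Lemma 2.** *Let $h_w$ have constant sign and satisfy $h_{wR}(x,y)=h_w(Rx,y)$. If $\gamma>0$, and $A(q)$ and $\mathbb E_q\mathbb E_D\langle h_w\rangle_\gamma$ are finite, then*

$$
\mathbb E_q\mathbb E_Dh_w\le\mathbb E_q\mathbb E_D\langle h_w\rangle_\gamma+\frac{\kappa A(q)}{\gamma}.
$$

*Proof.* Take $\kappa'>\kappa$. Put $F(w)=\frac{\gamma}{\kappa'}(\mathbb E_Dh_w-\mathbb E_D\langle h_w\rangle_\gamma)$, with $F=-\infty$ where the second term is infinite. That term is invariant under $w\mapsto wR$. Lemma 1, applied to $\gamma h_w/\kappa'$ with parameter $\kappa'$, gives $\mathbb E_Re^{F(wR)}\le1$. Hence $\mathbb E_{p'}e^F\le1$ for every isotropic $p'$, and Donsker–Varadhan gives $\mathbb E_qF\le A(q)$. Let $\kappa'\downarrow\kappa$. ∎

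**Lemma 3.** *Let $\beta(w)\le\beta$ and $u=\gamma\beta^2/(d-1)$. Then*

$$
\mathbb E_D\langle Z_w^2\rangle_\gamma\le\frac{G_U(w)+V_D(w)}{1-2u}\quad(u<1/2),
\qquad
\mathbb E_D\langle-g_w\rangle_\gamma\le-\frac{G_U(w)}{1+u}.
$$

*For $\gamma=0$ these hold with $u=0$ and no Lipschitz assumption.*

*Proof.* Fix $y$ and a sphere of radius $r>0$; the case $r=0$ is trivial. The Poincaré inequality in (1) gives

$$
\mathbb E_RZ_w^2\le\mathbb E_Rg_w+(\bar\ell-c)^2,
$$

which settles $\gamma=0$.

Let $\Lambda(s)=\log\mathbb E_Re^{sZ_w^2}$ and $\eta=2r^2\beta^2/(d-1)$. The log-Sobolev inequality for $sZ_w^2$ gives $s\Lambda'-\Lambda\le\eta s^2\Lambda'$, that is, $(\Lambda/s)'\le\eta\Lambda'$. Integration yields $\Lambda(s)/s\le\mathbb E_RZ_w^2+\eta\Lambda(s)$. At $s=\gamma/r^2$ we have $\eta s=2u$, so $\langle Z_w^2\rangle_\gamma\le\mathbb E_RZ_w^2/(1-2u)$. Averaging over $D$ gives the first claim.

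For the second, $v=\gamma g_w/r^2$ lies in $[0,u]$. Thus $e^{-v}\le1/(1+v)\le1-v/(1+u)$, and so $\log\mathbb E_Re^{-v}\le-\mathbb E_Rv/(1+u)$. ∎

By independence and $\log z\le z-1$, every $w$ satisfies

$$
\log\mathbb E_Se^{\lambda(L_D-L_S)}=m\big(t\,\mathbb E_DZ_w+\log\mathbb E_De^{-tZ_w}\big)\le m\,\mathbb E_D\phi(-tZ_w). \tag{9}
$$

The ratio $\phi(v)/v^2$ is increasing, and is at most $1/(2(1-v/3))$ on $[0,3)$. Since $-Z_w\le c(w)$,

$$
\phi(-tZ_w)\le\frac{t^2Z_w^2}{2(1-tc(w)/3)}\qquad\text{if }tc(w)<3. \tag{10}
$$

*Proof of Theorem 2.* Apply Theorem 1 to $F=\lambda(L_D-L_S)-m\mathbb E_D\phi(-tZ_w)$. By (9) and (10), with probability at least $1-\delta$, all $q$ satisfy

$$
\mathbb E_qL_D\le\mathbb E_qL_S+\frac{t\,\mathbb E_q\mathbb E_DZ_w^2}{2(1-tb/3)}+\frac{K_q}{\lambda}. \tag{11}
$$

If $D=U$, Lemma 3 with $\gamma=0$ finishes the proof. Otherwise we may assume that the right side of (4) is finite. Take $\beta>\beta(q)$ and put $Q=\beta^2\kappa A(q)/(d-1)$, so that $\kappa A(q)/\gamma=Q/u$. Lemmas 2 and 3, applied first to $Z_w^2$ and then to $-g_w$, give

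$$
\mathbb E_q\mathbb E_DZ_w^2\le\frac{\mathbb E_q[G_U+V_D]}{1-2u}+\frac Qu\qquad(0<u<1/2),
$$

$$
\mathbb E_qG_U\le(1+u)\,\mathbb E_qG_D+(1+1/u)\,Q\qquad(u>0).
$$

Add $\mathbb E_qV_D\le(1+u)\mathbb E_qV_D$ to the second inequality, and optimize each one over $u$. This gives

$$
\sqrt{\mathbb E_q\mathbb E_DZ_w^2}\le\sqrt{\mathbb E_q[G_U+V_D]}+\sqrt{2Q}, \tag{12}
$$

$$
\sqrt{\mathbb E_q[G_U+V_D]}\le\sqrt{\mathbb E_q[G_D+V_D]}+\sqrt Q. \tag{13}
$$

Substitute these into (11) and let $\beta\downarrow\beta(q)$. For the variant with arbitrary $\beta$, run the same argument after multiplying $Z_w^2$ and $g_w$ by the invariant factor $\mathbf 1\{\beta(w)\le\beta\}$. ∎

*Proof of Theorem 3.* Let $M(w)=\mathbb E_Se^{\lambda(L_D(w)-L_S(w))}$. If $D=U$, then (9) says $M(w)\le e^{C(w)}$. For general $D$, (9) and Lemma 1 with $h=m\phi(-tZ_w)$ give $\mathbb E_RM(wR)\le e^{C(w)}$, and $C(wR)=C(w)$. Under either hypothesis, therefore,

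$$
\mathbb E_pM\le\mathbb E_pe^C\qquad\text{and}\qquad\mathbb E_p[Me^{-C}]\le1.
$$

Theorem 1 with $F=\lambda(L_D-L_S)-C$ proves (6).

For (7), put $a=t^2/(2(1-tc(w)/3))$. By (10) and Lemma 3,

$$
C(w)\le ma\,\mathbb E_D\langle Z_w^2\rangle_{ma\kappa}\le\frac{ma\,(G_U+V_D)}{1-2ma\kappa\beta(w)^2/(d-1)}.
$$

The last expression is the right side of (7). ∎

### 8.3 Application to deep networks - Proof

Consider a $[0,1]$-valued variable with mean $\mu$ and sample mean $\hat\mu$. Chernoff's bound gives $\hat\mu\ge\mu-\sqrt{2\mu\log(1/\delta)/m}$ with probability at least $1-\delta$. Solving for $\sqrt\mu$ yields

$$
\sqrt\mu\le\sqrt{\hat\mu}+\sqrt{2\log(1/\delta)/m}. \tag{14}
$$

Apply this to $\|\Pi x\|^2$, where $\Pi$ projects onto two leading eigenvectors of $\Sigma$. Its mean is $\sigma_1+\sigma_2$, and its sample mean is at most $\hat\sigma_1+\hat\sigma_2$. So $\kappa\le\hat\kappa$ with probability at least $1-\delta$.

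*Proof of Corollary 1.* Apply (14) at level $\delta/k$ to each class indicator. With probability at least $1-\delta$, every class probability is at most $\chi$ times its empirical frequency. Let $U_S$ be the rotational average of the empirical distribution. Since the inputs are normalized,

$$
G_U+V_D\le\chi\,(G_{U_S}+V_S).
$$

Inequality (13) is deterministic and holds for every distribution. Apply it to the empirical distribution, whose anisotropy is at most $\hat\kappa$ by (3). Combine the result with (12) and (11), using $\chi\ge1$ and $A(q)\le KL(q\|p)$. A union bound over the three events completes the proof. ∎

*Proof of Corollary 2.* Write $\ell=\ell_B+(\ell-B)_+$ with $\ell_B=\min\{\ell,B\}$. Apply (11) to $\ell_B$ with $c=b=0$. Since $\ell_B^2\le B\ell_B$, the first term of (8) bounds $\mathbb E_q\mathbb E_D\ell_B$.

For the remainder, let $\Lambda(s)=\log\mathbb E_\xi e^{s\ell(w,\xi,y)}$. By (1),

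$$
\Big(\frac{\Lambda(s)}{s}\Big)'\le\frac{\mathbb E_\xi[e^{s\ell}\|\nabla_x\ell\|^2]}{2(d-1)\,\mathbb E_\xi e^{s\ell}},
\qquad\text{so}\qquad
\Lambda(s)\le s\bar\ell+\frac{s^2T_s}{2}.
$$

Also $\langle(\ell-B)_+\rangle_s\le s^{-1}\log(1+e^{\Lambda(s)-sB})$. On the event $\kappa\le\hat\kappa$, Lemma 2 with $\gamma=s$ bounds $\mathbb E_q\mathbb E_D(\ell-B)_+$ by the second term of (8). This step is deterministic, so it holds for all $s$ and $q$ at once. ∎

### 8.4 Tightness - Proof

*Proof of Theorem 4.* Let $n$ be the largest even integer with $19n^2\le K$. Then $26\le n\le d/34$ and $K\le23n^2$. Put $N=\binom n2$ and $\tau=\sqrt{n/d}$, and fix any $\varepsilon\in[N/m,1]$.

**Data and model.** Give mass $\varepsilon/N$ to each point $e_a+e_b$ with $a<b\le n$, and the remaining mass to $0$. The nonzero block of $\Sigma$ is nonnegative with row sums $4\varepsilon/n$, so $\|\Sigma\|=4\varepsilon/n$. It suffices to treat $\rho=4\varepsilon/n$, because rescaling the inputs and the loss by a common factor gives every other $\rho$.

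Under the prior, $w_1,\dots,w_n$ are independent uniform unit vectors and the $\theta_{ab}$ are independent fair bits. This prior is isotropic. The loss is

$$
\ell(w,x)=\max_{a<b}\ \theta_{ab}\min\Big\{\tau,\ \big(\min\{w_a^\top x,w_b^\top x\}-2\tau\big)_+\Big\}.
$$

It is 1-Lipschitz and is computed by a ReLU network.

**Posterior.** Let $\hat\pi_{ab}$ be the empirical frequency of $e_a+e_b$, and set $\theta_{ab}=\mathbf 1\{\hat\pi_{ab}<\varepsilon/N\}$. Condition each $w_a$ on the event

$$
(w_a)_a\in(3\tau,\,3\tau+d^{-1/2}),\qquad(w_a)_i\in(0,\,d^{-1/2})\quad\text{for }i\le n,\ i\ne a.
$$

The first $n$ coordinates $v$ of a uniform unit vector have density

$$
\pi^{-n/2}\prod_{i=0}^{n/2-1}\Big(\frac{d-n}{2}+i\Big)\,(1-\|v\|^2)^{(d-n-2)/2}.
$$

On the event, $\|v\|^2\le17n/d\le1/2$, so the last factor is at least $e^{-17n}$. The box has volume $d^{-n/2}$. Its probability is therefore at least

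$$
\Big(\frac{d-n}{2\pi d}\Big)^{n/2}e^{-17n}\ge e^{-18n}.
$$

Thus $KL(q\|p)\le18n^2+N\log2\le K$.

**Gradient terms.** Under $q$, at $x=e_a+e_b$ we have $w_i^\top x>3\tau$ for $i\in\{a,b\}$ and $w_i^\top x<2\tau$ otherwise. So the loss equals $\tau\theta_{ab}$ near this point. It also vanishes near $0$. Hence $G_D=0$.

More generally, the loss vanishes near $x$ unless $w_a^\top x\ge2\tau$ for some $a$. The spherical cap bound $\Pr(\xi_1\ge z)\le e^{-dz^2/2}$ shows that this event has $U$-probability at most $\varepsilon ne^{-n}$. Since $V_D\le\mathbb E_U\ell^2$,

$$
G_U+V_D\le\varepsilon ne^{-n}\Big(\frac2{d-1}+\frac nd\Big)\le\frac{\rho n^3e^{-n}}{2d}\le e^{-\sqrt K/10}\,\frac{\rho K}{d}.
$$

**The gap.** We have $\mathbb E_q[L_D-L_S]=\tau Y$, where $Y=\sum_{a<b}(\varepsilon/N-\hat\pi_{ab})_+$. The centered binomial $X=m(\hat\pi_{ab}-\varepsilon/N)$ has variance $\nu\ge\frac59m\varepsilon/N\ge\frac12$, and $\mathbb EX^4\le\nu+3\nu^2\le5\nu^2$. Hölder's inequality gives $\mathbb E|X|\ge\sqrt{\nu/5}$, whence

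$$
\mathbb EY=\frac{N}{2m}\mathbb E|X|\ge\frac16\sqrt{\frac{N\varepsilon}{m}}.
$$

Replacing one sample changes $Y$ by at most $1/m$, and only if the old or the new point is nonzero. By the Efron–Stein inequality, $\operatorname{Var}Y\le\varepsilon/m$. Chebyshev's inequality gives $\Pr(Y<\mathbb EY/2)\le144/N<1/2$. On the complementary event, using $\sqrt N\ge2n/3$,

$$
\tau Y\ge\frac{n\sqrt N}{24}\sqrt{\frac{\rho}{dm}}\ge\frac{n^2}{36}\sqrt{\frac{\rho}{dm}}\ge\frac{K}{1000}\sqrt{\frac{\rho}{dm}}.
$$

For $\varepsilon=1$, all inputs have the same norm. For $\varepsilon=N/m$, we have $\theta_{ab}=1$ only at points absent from $S$, so $\mathbb E_qL_S=0$. ∎
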